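# EVEN OPTIMAL COLUMN WEIGHTS CAN CROWD OUT WEAK INTERACTIONS IN KERNEL LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner shows *crowding out* when it fits an interaction beside permuted columns but drops it once those columns are informative. The existing model of this effect scores columns one at a time, which suggests that better column weights would remove it. We show that they need not.

We study uniform binary tables and sums of a fixed number of dot-product kernels, each with its own column weights and profile, under a cap on total variance. Plant an order-$k$ parity of small amplitude $a$. For each context size $n$ between $a^{-5}$ and $2^{0.4k\log_2^2(1/a)}$, we construct a random competing signal on at most $\log_2 n$ columns. Take any prior over these kernels that gives mild weight to the competitor alone and to the parity columns alone. Exact Bayesian inference then captures almost all of the parity with permuted columns and almost none with aligned columns. Up to $2^{0.1k\log_2^2(1/a)}$ rows, a similar competitor makes every label-dependent choice of kernel that keeps the parity less accurate than one that ignores it. Direct search needs only $a^{-2}\,\mathrm{polylog}(1/a)$ rows. For Gaussian competitors with radial covariance, both ranges are tight up to the constant in the exponent, at every table width.

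## 1 INTRODUCTION

Anonymous (2027) report that tabular foundation models (TFMs) suppress a planted parity when other columns help predict the target. Their Proposition 2 reproduces the effect in a model that weights each column by its marginal association with the label. Parity columns have no such association, so they lose weight. That proposition bounds a product of weights and does not determine the predictions. It also leaves out weights that are learned jointly. We ask how much the best possible column weights could help.

We find that crowding can be the accurate choice. Our learners may know the parity's columns and amplitude, and may choose their weights and kernel profile from the whole labeled context. Keeping the parity still costs them more than losing it, until the context size is quasi-polynomial in $1/a$.

The competitor is a sum of lookup tables on nested sets of columns. Fitting it well requires each new group of columns to have much less weight than the preceding group. The competitor does not vary with the parity columns, so those columns must come last. The ratios multiply along the chain, and leave too little weight to express the parity. Permuting the competing columns removes these constraints.

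We make three contributions:

- **Crowding under exact inference.** On our tables, every prior in the class trades capture against log loss. Two mild conditions on prior mass give capture near 1 in the permuted arm and near 0 in the aligned arm (Section 3.2).
- **A bound for every allocation rule.** The same trade-off holds for squared error when a kernel in the class is selected by any function of the labels (Section 3.3). Both results follow from linear inequalities on kernel spectra (Section 4).
- **A matching upper bound.** Beyond $2^{13k\log_2^2(1/a)}$ rows, no Gaussian competitor with radial covariance forces either trade-off (Section 5).

## 2 Related work

**Feature competition.** The closest mathematical precedent is the *masking* result of Liu & Ruan (2020). Strong variables can exclude weak ones even at the global optimum of a weighted dependence measure. Their result concerns that family of objectives. Ours concerns prediction loss, so changing the selection objective cannot avoid it. Biau et al. (2008) and Ferreira (2019) give examples in which useful splits distract forests. Tan et al. (2024) prove lower bounds for greedy trees among irrelevant columns.

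**Learning column weights.** Prior-fitted networks approximate a posterior predictive distribution (Müller et al., 2022). Under sparse linear priors, that distribution applies a label-dependent gate to each column (Zhao et al., 2026). Automatic relevance determination is the nonlinear counterpart (Neal, 1996), and the penalty that drives our example is the Occam factor of MacKay (1992). Positive results for learned weights include Jiang & Tokdar (2021), Ruan et al. (2021) and Zhu et al. (2025). Li & Ruan (2025) study how a learned metric chooses among several scales.

**Lower bounds for Gaussian processes.** Polynomial losses in rate are known for any fixed centered Gaussian process (Giordano et al., 2022) and for a shared random bandwidth (Bhattacharya et al., 2014). Neither bound allows learned weights for individual columns. Rivoirard & Rousseau (2012) show that adaptive priors can bias a linear functional. We also study one functional rather than the total risk. We allow learned weights and profiles, and obtain a superpolynomial gap in sample size. We know of no earlier gap of this kind. Our use of tests and prior mass follows Schwartz (1965) and Barron (1998).

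## 3 Crowding with optimal column weights

### 3.1 Problem setting

Rows $u\in\{\pm1\}^p$ are independent and uniform. Write $\chi_A(u)=\prod_{j\in A}u_j$, $f_A=\mathbb E_u[f\chi_A]$ and $\|f\|^2=\sum_Af_A^2$. For a set $S$ of $k$ columns, the target is

$$y=g(u)+c(u)+\varepsilon,\qquad g=a\chi_S+q,\qquad \varepsilon\sim N(0,1).$$

The optional *clue* $q$ is any function of the columns in $S$ with $q_S=0$ and $\|q\|\le a$. The competitor $c$ depends only on the other columns. It is drawn once from a centered Gaussian process with covariance $K_0$.

**A matched comparison.** We follow Anonymous (2027, Appendix M.2). The aligned arm shows $n$ labeled rows. The permuted arm replaces their columns outside $S$ by independent copies. The *capture* of a predictor $\hat f$ is $\kappa=\hat f_S/a$. This is the population version of their regression coefficient.

**Column-weighted kernels.** A *head* is a kernel

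$$\phi\Big(\sum_jw_ju_ju_j'\Big),\qquad \phi(s)=\sum_{d\ge0}\phi_ds^d,\quad \phi_d\ge0,$$

where $w$ is a probability vector. Heads include the kernels of infinitely wide fully connected networks of any depth with rescaled inputs (Daniely et al., 2016). They also include the *radial* heads

$$\int\exp\Big(-t\sum_jw_j\mathbf 1[u_j\ne u_j']\Big)\,\mu(dt),$$

where $\mu$ is a finite measure on $[0,\infty)$. Gaussian, Laplace and Matérn kernels with one length scale per column are radial. Encoding each binary column by arbitrary vectors before taking Euclidean distances only changes the weights.

Fix $h\ge1$. Let $\mathcal K$ be the closure of the set of sums of $h$ heads with $K(u,u)\le a^{-10}$. Each $K\in\mathcal K$ has a nonnegative *spectrum* $\lambda$, defined by $K(u,u')=\sum_A\lambda_A\chi_A(u)\chi_A(u')$. We call the competitor *radial* if $K_0(u,u)\le1$ and $K_0$ is a limit of sums of $h$ radial heads with no weight on $S$.

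**Two kinds of learner.** Both may depend on $n$, $a$, $S$ and $K_0$.

- A *Bayesian learner* has any prior $\Pi$ on $(K,\sigma^2)\in\mathcal K\times(0,4]$. It models the labels as a centered Gaussian process with covariance $K$ plus noise of variance $\sigma^2$, and predicts by the posterior mean. Its *regret* $\mathcal R$ is $\mathrm{KL}(P\|P_\Pi)$, where $P$ is the true law of the labels and $P_\Pi$ their marginal law under the model. This is its cumulative excess log loss.
- An *allocation rule* selects $K\in\mathcal K$ by any measurable function of the labeled context, then runs kernel ridge regression with penalty 1. Other penalties amount to rescaling $K$. Its *excess squared error* is $\Delta=\mathbb E\|\hat f-f^\star\|^2$, where $f^\star$ is the true conditional mean of $g+c$ given the context.

These quantities are conditional on the observed inputs. We call the inputs *balanced* if each of the $2^p$ possible rows occurs between $r/2$ and $2r$ times, where $r=n2^{-p}$. Our lower-bound tables have $r\ge\log^2n$, so a Chernoff bound makes them balanced with probability $1-o(1)$.

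Throughout, $k,h\ge1$ are fixed and $a$ is sufficiently small given $k$ and $h$. Implied constants depend only on $k$ and $h$.

### 3.2 Exact Bayesian inference can crowd

Let $K_S(u,u')=\mathbf 1[u=u'\text{ on }S]$. Call two pairs $(K,\sigma^2)$ *close* if their noise variances and all their kernel entries differ by at most $n^{-2}$.

**Theorem 1** (Bayesian crowding)**.** *Let $a^{-5}\le n\le2^{0.4k\log_2^2(1/a)}$. There is a table with $p\le\log_2n$ columns and a radial competitor $K_0$ such that, for all balanced inputs and every prior $\Pi$:*

*(i) In the aligned arm,*
$$\mathbb E|\kappa|\le a^{1/100}\Big(1+\frac{\mathcal R}{na^2}\Big).$$

*(ii) Suppose $\Pi$ gives mass at least $\exp(-na^3)$ to the pairs close to $(K_0,1)$, and also to the pairs close to $(K_S,2)$. Then*
$$\mathbb E|\kappa_{\rm aligned}|\le4a^{1/100},\qquad \mathbb E|\kappa_{\rm perm}-1|\le a^{1/3}.$$

Ignoring $g$ costs regret at most $2na^2$. By (i), keeping a constant fraction of the parity costs more than this by an unbounded factor.

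The mass required in (ii) is small, since $na^3\ge n^{2/5}$. Both neighborhoods contain radial kernels described by $\mathrm{polylog}(n)$ bits. The remaining mass is unrestricted, and almost all of it may favor the parity columns.

### 3.3 No allocation rule avoids the trade-off

**Theorem 2** (Arbitrary allocation)**.** *Let $a^{-5}\le n\le2^{0.1k\log_2^2(1/a)}$. There is a table with $p\le\log_2n$ columns and a radial competitor $K_0$ such that, for all balanced inputs, every allocation rule in the aligned arm satisfies*
$$\mathbb E|\kappa|\le a^{1/100}\Big(1+\frac{\Delta}{a^2}\Big).$$
*The constant choice $K=K_0$ has $\kappa=0$ and $\Delta\le8a^2$.*

Thus any rule as accurate as ignoring the parity also loses the parity. This covers weights chosen by cross-validation, marginal likelihood, gradient descent or a pretrained network. In the permuted arm, the choice $K_S$ essentially averages labels within $2^k$ cells, and its capture tends to 1.

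## 4 A pathway through column weights

### 4.1 A nested competitor

Take $L=\lfloor0.9\log_2(1/a)\rfloor$ for Theorem 1 and $L=\lfloor0.45\log_2(1/a)\rfloor$ for Theorem 2. Put $\zeta=a^{1/20}$ and $p=\lfloor\log_2(n/\log^2n)\rfloor$. Besides $S$, the columns consist of

- $L$ *chain pairs* $P_\ell=\{i_\ell,j_\ell\}$;
- $h$ *marker pairs* $M_\alpha=\{m_\alpha,\bar m_\alpha\}$, which keep all $h$ heads occupied;
- a *base* $B$ of the remaining $b=p-2L-2h-k$ columns.

In both theorems $\log n=O(\log^2(1/a))$, and

$$\log_2n\le0.497\,kL^2,\qquad 2^b=\Theta\big(n4^{-L}/\log^2n\big).\tag{1}$$

Let $C_{\alpha,\ell}=B\cup M_\alpha\cup P_1\cup\dots\cup P_\ell$. Let the $c_{\alpha,\ell}$ be independent lookup tables on these columns with independent standard normal entries. Define

$$c=\frac1{\sqrt{h(L+1)}}\sum_{\alpha=1}^h\sum_{\ell=0}^Lc_{\alpha,\ell}.$$

This competitor is radial. For each $\alpha$, give weight 1 to $B\cup M_\alpha$ and weight $\xi^{2\ell}$ to $P_\ell$. Use the scales $t=\xi^{-2\ell-1}$ for $0\le\ell\le L$, and let $\xi\to0$. It is also useful: it has variance 1, and cell means estimate the aligned regression function with squared error $O(1/\log^2n)$.

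Its spectrum $\lambda^0$ vanishes on sets that meet $S$ or meet two marker pairs. If $M_\alpha\subseteq A$ and $\ell$ is least with $A\subseteq C_{\alpha,\ell}$, then

$$\lambda_A^0=v_\ell:=\frac1{h(L+1)}\sum_{\ell'=\ell}^L2^{-(b+2+2\ell')},\qquad \frac1n\le v_\ell\le2^{-b},\qquad v_{\ell+1}\le\frac{v_\ell}4.\tag{2}$$

### 4.2 Weights constrain the spectrum

Write $A+i$ for $A\cup\{i\}$. Given two columns $x,x'\notin A$, put $\nabla\lambda_A=\lambda_A-\lambda_{A+x+x'}$.

**Lemma 1** (One head)**.** *The spectrum of a head satisfies:*

*(i) $0\le\nabla\lambda_A\le\lambda_A$.*

*(ii) If $i,j\notin A$ and $w_i\ge\gamma w_j$ with $0<\gamma\le1$, then $\lambda_{A+i}\ge\gamma\lambda_{A+j}$. The same holds for $\nabla\lambda$ when $A+i+j$ avoids $x,x'$.*

*(iii) If $S\subseteq A$ and $w_s\le\rho\min(w_x,w_{x'})$ for all $s\in S$, then $\nabla\lambda_A\le k!\,\rho^k\phi(1)$.*

*Proof.* Define $\mathcal L[\sum_dz_dt^d]=\sum_d\phi_d\,d!\,z_d$, so that $\phi(s)=\mathcal L[e^{st}]$. This functional is nonnegative on series with nonnegative coefficients. Expanding the exponential column by column gives

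$$\lambda_A=\mathcal L\Big[\prod_{j\in A}\sinh(w_jt)\prod_{j\notin A}\cosh(w_jt)\Big].$$

For $\nabla\lambda_A$, the factors of $x$ and $x'$ are replaced by the single factor $\cosh((w_x-w_{x'})t)$. This proves (i).

For (ii), it suffices to check the coefficients of $\sinh(w_it)\cosh(w_jt)-\gamma\cosh(w_it)\sinh(w_jt)$. They vanish in even degree. In odd degree $d$ they are positive multiples of

$$(1-\gamma)(w_j+w_i)^d-(1+\gamma)(w_j-w_i)^d.$$

This is nonnegative if $w_i\ge w_j$. Otherwise it is at least $(w_j-w_i)^{d-1}\cdot2(w_i-\gamma w_j)\ge0$.

For (iii), let $w_*=\min(w_x,w_{x'})$. Coefficientwise, $\sinh(w_st)\le w_st\,e^{w_st}$, and both $\sinh$ and $\cosh$ are bounded by the exponential. The series for $\nabla\lambda_A$ is therefore bounded by $(\rho w_*t)^ke^{(1-2w_*)t}$. Its coefficient of $t^d/d!$ is

$$k!\,(\rho/2)^k\binom dk(2w_*)^k(1-2w_*)^{d-k}\le k!\,\rho^k.\qquad\square$$

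### 4.3 Keeping the parity distorts many other coefficients

A *witness* consists of numbers $\delta\in(0,1]$ and $v\in[1/n,2^{-b}]$, and $N$ affine functions $F(\lambda)=\sum_A\beta_A\lambda_A-\beta_*$, called its members. We require the following.

- Each member involves at most $h+3$ sets, with $|\beta_A|\le1$ and $0\le\beta_*\le v$.
- No set occurs in two members. Every set involved has $A\not\subseteq S$ and $\lambda^0_A\le v$.
- Every member has $F(\lambda^0)\le-\delta v$, and $N\delta^2\ge\zeta^22^b/8$.

A kernel *triggers* the witness if $F(\lambda)\ge0$ for all members. It then differs from $K_0$ in $N$ separate places, each in a known direction.

**Lemma 2** (Witnesses)**.** *There is a fixed list of at most $2hp$ witnesses such that every $K\in\mathcal K$ with $\lambda_S>2\zeta/n$ triggers one of them.*

*Proof.* The kernels that trigger a witness or have $\lambda_S\le2\zeta/n$ form a closed set, so we may take $K$ to be a sum of $h$ heads. Assign each head to an index $\alpha$ maximizing its weight $w_{m_\alpha}$. For a set $D$ whose markers are exactly $M_\alpha$, put

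$$X(D)=\sum_{\alpha'\ne\alpha}\lambda_{(D\setminus\{m_\alpha\})+m_{\alpha'}}.$$

This vanishes for $K_0$. By Lemma 1(ii), a head not assigned to $\alpha$ contributes at least as much to $X(D)$ as to $\lambda_D$.

For each $\alpha$ we list the witnesses below, with a separate witness for each $j\in B$, each $1\le\ell<L$ and each $s\in S$. Members are indexed by $A$, and $D=A\cup M_\alpha$. In the third row, $\nabla$ uses the columns $j_\ell,j_{\ell+1}$.

| Condition | Member $F$ | $A$ ranges over subsets of | $(v,\delta)$ |
|---|---|---|---|
| No head is assigned to $\alpha$ | $X(D)-\lambda_D$ | $B$ | $(v_0,1)$ |
| $w_{i_1}\ge w_j$ | $\lambda_{D+i_1}-\lambda_{D+j}+X(D+j)$ | $B\setminus\{j\}$ | $(v_0,\frac34)$ |
| $w_{i_{\ell+1}}\ge2^{-\ell}w_{i_\ell}$ | $\nabla\lambda_{D+i_{\ell+1}}-2^{-\ell}\nabla\lambda_{D+i_\ell}+X(D+i_\ell)$ | $B\cup P_1\cup\dots\cup P_{\ell-1}$ | $(v_\ell,\frac34 2^{-\ell})$ |
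| $w_s\ge w_{i_L}$ | $\lambda_{D+s}-\lambda_{D+i_L}+X(D+i_L)$ | $B$ | $(v_L,1)$ |

At $\lambda^0$ the four members equal $-v_0$, $v_1-v_0$, $-2^{-\ell}(v_\ell-v_{\ell+1})$ and $-v_L$. Each row has $N\delta^2\ge\frac9{64}2^b$. By (2), these are witnesses.

If some $\alpha$ has no head, its first witness is triggered. Otherwise each $\alpha$ has exactly one head, and $w$ in the table denotes that head's weights. Suppose one of the last three conditions holds. That head's contribution to $F$ is nonnegative by Lemma 1(ii). Every other head's contribution is nonnegative by Lemma 1(i) and the property of $X$. So the witness is triggered.

If no condition holds, every head satisfies

$$w_s\le\rho\,w_j\quad(s\in S,\ j\in B),\qquad \rho=\prod_{\ell<L}2^{-\ell}=2^{-L(L-1)/2}.$$

Let $A\subseteq B$ be nonempty and of even size. Add its columns to $S$ two at a time, and apply Lemma 1(iii) to each head. By (1),

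$$\lambda_{S\cup A}\ge\lambda_S-p\,k!\,\rho^ka^{-10}\ge\lambda_S-\zeta/n\ge\zeta/n.$$

This triggers a last witness, with members $\lambda_{S\cup A}-\zeta/n$ and parameters $N=2^{b-1}-1$, $v=1/n$, $\delta=\zeta$. □

The labels reveal a triggered witness with evidence of order $\zeta^22^b$. The parity supplies evidence of order $na^2$, which is much smaller. Appendices A and B turn this comparison into the two theorems.

## 5 Recovering the interaction

**Search avoids the restriction.** On our tables, each competitor coefficient $c_A$ has variance at most $2^{-b}=o(a^2/p^k)$. By Chebyshev's inequality, any number of rows much larger than $p^k/a^2$ makes all empirical order-$k$ moments accurate to $o(a)$. The largest moment then identifies $S$ and estimates $a$. Since $p=O(\log^2(1/a))$, this takes $a^{-2}\,\mathrm{polylog}(1/a)$ rows. Searching and adding a new component, as Anonymous (2027) propose, can therefore be superpolynomially more economical than reweighting.

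**Reweighting eventually suffices.** Neither a wider table nor a different radial competitor can extend our bounds, except in the constant of the exponent.

**Theorem 3** (Matching upper bound)**.** *Let $n\ge2^{13k\log_2^2(1/a)}$. For every radial competitor on any number of columns, there is a kernel $K_1\in\mathcal K$, depending on $K_0,S,a,n$, with the following property. In the aligned arm, the fixed choice $(K_1,1)$ satisfies*
$$\mathbb E\mathcal R=O(na^{2.05}),\qquad \mathbb E\Delta=O(a^{2.05}),\qquad \mathbb E(\kappa-1)^2=O(a^{0.05}),$$
*where expectations include the random inputs.*

To see why, sort the columns of one head by weight. The first $\log_2n-O(\log(1/a)+\log\log n)$ columns span few functions, so their relative weights matter little. Columns much beyond position $\log_2n$ can all be resolved only at scales that look like noise. This leaves a short window of gaps, and each can be narrowed to a polynomial ratio. Appendix C gives the proof.

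## 6 Discussion

Marginal scoring is sufficient for the allocation effect of Anonymous (2027), but crowding does not require it. Our bounds allow clues as strong as the parity, and they hold even for $k=1$. The obstacle is that the same weights determine which columns matter and which columns interact. Consequently, a gap between the permuted and aligned arms does not by itself show that a model approximates its posterior poorly.

**Limitations.** We prove nothing about released TFMs or their generators. The class has diagonal weights, a fixed number of heads and a variance cap. It excludes full learned metrics and layers that mix columns before the kernel. Theorem 1(ii) needs a prior flexible enough to approximate $K_0$; for other priors we obtain only the trade-off in (i).

The competitor depends on $n$, $a$ and $h$. The results are asymptotic in $a$ and do not cover the experimental amplitude $0.6$. They concern a component that contributes little to total error. We have not matched the constants $0.1$, $0.4$ and $13$.

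**Appendix outline.** Appendices A, B and C prove Theorems 1, 2 and 3. In matrix expressions, a function stands for its vector of values on the context rows. We write $\Sigma_0$ for the identity plus the Gram matrix of $K_0$. Balanced inputs give $\sum_tg(u_t)^2\le2n\|g\|^2\le4na^2$.

## A Proof of Theorem 1

**Change of measure.** Let $\mathbb P$ be the joint law of $(K,\sigma,f,y)$ under the learner's model. Let $\mathbb Q$ draw $y$ from its true law and $(K,\sigma,f)$ from the posterior. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathcal R$ and $a\kappa=\mathbb E_{\mathbb Q}[f_S\mid y]$. The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb Q}W\le\mathcal R+\log\mathbb E_{\mathbb P}e^W$. Taking $W=Z^2/4$ and $W=x\mathbf 1_E$ gives

$$\mathbb E_{\mathbb Q}Z^2\le4\mathcal R+2\quad\text{if }Z\sim N(0,1)\text{ under }\mathbb P,\tag{3}$$

$$\mathbb Q(E)\le(\mathcal R+1)/x\quad\text{if }\mathbb P(E)\le e^{-x}.\tag{4}$$

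**Independent coordinates.** Select $2\lfloor r/4\rfloor$ copies of each possible row, for a total of $n'\ge n/4$. Give half of each row's copies the sign $s_t=1$ and half the sign $s_t=-1$. Summing over the selected rows, set

$$Y_A=\frac1{n'}\sum_ty_t\chi_A(u_t),\qquad \tilde Y_A=\frac1{n'}\sum_ts_ty_t\chi_A(u_t).$$

Under $\mathbb P$, given $(K,\sigma)$, these are independent centered Gaussians with variances $\lambda_A+\sigma^2/n'$ and $\sigma^2/n'$. Under the true aligned law, the same holds for $A\not\subseteq S$ with $\lambda=\lambda^0$ and $\sigma=1$. Applying (3) to $\sqrt{n'}(Y_S-f_S)/\sigma$ gives, in either arm,

$$\mathbb E_{\mathbb Q}(Y_S-f_S)^2=O\big((\mathcal R+1)/n\big).\tag{5}$$

**A sign test.** For each member $F$ of a witness, put

$$U=\sum_{\beta_A>0}\sqrt{\beta_A}\,Y_A+\sum_{\beta_A<0}\sqrt{|\beta_A|}\,\tilde Y_A.$$

Define $U'$ by exchanging $Y$ and $\tilde Y$ and adding an auxiliary $N(0,\beta_*)$ variable. The auxiliary variables are independent of everything else under both laws, so they leave the divergence unchanged. Within one witness, all these variables are independent given $(K,\sigma)$, and

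$$\operatorname{Var}U-\operatorname{Var}U'=F(\lambda),\qquad \Pr(|U|\ge|U'|)=\frac2\pi\arctan\sqrt{\operatorname{Var}U/\operatorname{Var}U'}.$$

If $K$ triggers the witness, this probability is at least $1/2$. Under the true law, $F(\lambda^0)\le-\delta v$ and $\operatorname{Var}U'=O(v)$. The probability is then at most $1/2-2c_0\delta$ for a constant $c_0>0$.

Let $E$ be the event that, in every witness, at most a fraction $1/2-c_0\delta$ of the members have $|U|\ge|U'|$. Let $H=\{\lambda_S>2\zeta/n\}$ and $x=c_0^2\zeta^22^b/4$. Hoeffding's inequality and Lemma 2 give

$$\mathbb P(H\cap E)\le e^{-x},\qquad \mathbb Q(E^c)\le2hp\,e^{-x}.$$

Since $4^{-L}\ge a^{1.8}$, (1) gives $x\ge na^2/\zeta$, and $2hp\,e^{-x}\le1/x$. Put $\Gamma=1+\mathcal R/(na^2)$. By (4), $\mathbb Q(H)\le(\mathcal R+2)/x\le\zeta\Gamma$.

**Part (i).** Under the true law $\mathbb EY_S^2=a^2+1/n'$, so (5) gives $\mathbb E_{\mathbb Q}f_S^2=O(\Gamma a^2)$. Bound (3) also applies to $Z=f_S/\sqrt{\lambda_S}$, read as zero when $\lambda_S=0$. It gives $\mathbb E_{\mathbb Q}[f_S^2\mathbf 1_{H^c}]=O(\zeta\Gamma a^2)$. By Cauchy–Schwarz,

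$$a\,\mathbb E|\kappa|\le\sqrt{\mathbb E_{\mathbb Q}[f_S^2\mathbf 1_{H^c}]}+\sqrt{\mathbb Q(H)\,\mathbb E_{\mathbb Q}f_S^2}=O(\sqrt\zeta\,\Gamma a).$$

As $\sqrt\zeta=a^{1/40}$, this proves (i).

**Part (ii), aligned arm.** Replacing $(K_0,1)$ or $(K_S,2)$ by a close pair changes the label covariance by at most $2/n$ in operator norm. The log density changes by $O(1+\sum_ty_t^2/n)$, which has expectation $O(1)$. Restrict the mixture to the close pairs and apply Jensen's inequality. This shows that $\mathcal R$ exceeds the regret of either fixed pair by at most $na^3+O(1)$.

In the aligned arm, $(K_0,1)$ has regret $\frac12g^\top\Sigma_0^{-1}g\le2na^2$. Hence $\mathcal R\le3na^2$, and (i) gives the first claim.

**Part (ii), permuted arm.** Given $c$ and the observed inputs, the variables $y_t-g(u_t)$ are independent and identically distributed. Let $\omega$ be their density relative to $N(0,2)$. As a function of the random $c$, it is an average of $2^b$ independent terms of mean 1, one for each value of the base columns.

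Each term is an average of relative densities of laws $N(G,1)$, with $G$ standard normal. Such a density has squared $L^2(N(0,2))$ norm $(2/\sqrt3)e^{G^2/3}$, whose mean is 2. Therefore $\mathbb E\int(\omega-1)^2\,dN(0,2)\le2^{-b}$. The chi-square divergence bounds the KL divergence, so convexity gives

$$\mathrm{KL}\big(P\,\|\,N(g,2I)\big)\le n2^{-b}\le a^{-2}\le na^3.$$

Under $K_S$, the $2^k$ values of $f$ are all within $1/n$ of those of $g$ with probability $n^{-O(1)}$. For such $f$, replacing the mean $g$ by $f$ adds at most 1 to the displayed divergence. So $(K_S,2)$ has regret at most $na^3+O(\log n)$, and $\mathcal R=O(na^3)$.

Given $c$, the statistic $Y_S$ has mean $a$ and variance at most $(1+\|c\|^2)/n'$. Since $\mathbb E\|c\|^2=1$, (5) yields

$$a^2\,\mathbb E(\kappa-1)^2\le\mathbb E_{\mathbb Q}(f_S-a)^2=O(a^3).\qquad\square$$

## B Proof of Theorem 2

**The reference fit.** Let $f^0$ be the ridge fit with $K_0$. Then $f^0_S=0$, because $\lambda^0_S=0$. On the context rows, $f^\star-f^0$ equals $\Sigma_0^{-1}g$, so balance gives $\|f^\star-f^0\|^2\le8a^2$. This proves the last sentence of the theorem. For an arbitrary rule, put $d=\hat f-f^0$ and $\Gamma=1+\Delta/a^2$. Then $\mathbb E\|d\|^2\le16\Gamma a^2$.

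**Spectral errors change predictions.** Let $n_u$ be the number of copies of row $u$ and $\bar y(u)$ their mean label. Define $z(u)=(n_u/r)(\bar y(u)-\hat f(u))$, and define $z^0$ likewise from $f^0$. The ridge equations read $\hat f_A=n\lambda_Az_A$. With $d'=z-z^0$, we have $\|d'\|\le2\|d\|$ and

$$d_A=n(\lambda_A-\lambda_A^0)z_A+n\lambda_A^0d_A'.$$

Suppose the selected kernel triggers a witness. Each member then involves a set $A$ with $|\lambda_A-\lambda_A^0|\ge\delta v/(h+3)$. Dividing the last identity by $nv\ge1$ gives $\delta|z_A|\le(h+3)(|d_A|+|d_A'|)$. Hence

$$\delta|z_A^0|\le(h+4)\big(|d_A|+|d_A'|\big).\tag{6}$$

**Most reference residuals are not small.** The variable $z_A^0=\chi_A^\top\Sigma_0^{-1}y/n$ is Gaussian with variance $\chi_A^\top\Sigma_0^{-1}\chi_A/n^2$. Let $\omega_t=\chi_A(u_t)/(2^pn_{u_t})$. Then $\omega^\top\chi_A=1$. For every set in a witness, $\omega^\top\Sigma_0\omega\le\lambda_A^0+2/n\le3\cdot2^{-b}$. Cauchy–Schwarz gives $\operatorname{Var}z_A^0\ge2^b/(3n^2)$.

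Let $\tau=a^{1/30}$. Call a member *good* if all its sets have $|z_A^0|\ge\tau2^{b/2}/n$. A member fails to be good with probability $O(\tau)$. By Markov's inequality and a union bound, at least half the members of every witness are good, except with probability $O(p\tau)$. This event does not involve the rule.

Let $H$ be the event that the selected kernel has $\lambda_S>2\zeta/n$. When both events occur, apply Lemma 2 and sum the square of (6) over the good members. Using $4^{-L}\ge a^{0.9}$ and (1),

$$\|d\|^2=\Omega\big(\zeta^2\tau^24^b/n^2\big)=\Omega\big(a^{1.9}\tau^2/\log^4n\big).$$

Markov's inequality now gives

$$\Pr(H)=O\big(p\tau+\Gamma a^{0.1}\tau^{-2}\log^4n\big)\le\Gamma a^{1/40}.$$

**Capture.** We have $\hat f_S=d_S$. Outside $H$, we also have $|\hat f_S|\le2\zeta(|z_S^0|+2\|d\|)$. The variable $z_S^0$ has absolute mean at most $2a$ and variance at most $1/n$. Therefore

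$$a\,\mathbb E|\kappa|\le O(\zeta\sqrt\Gamma\,a)+\sqrt{\Pr(H)\,\mathbb E\|d\|^2}=O(a^{1/80}\,\Gamma a).\qquad\square$$

## C Proof of Theorem 3

We modify one head and keep the others. Auxiliary notation is local to this appendix, and Gram matrices use $n+1$ independent rows. Let $m\ge1$ be the number of competing columns. Set

$$\eta=\frac{a^{2.05}}{\log n},\qquad \tau=\log n,\qquad \gamma=\frac\eta\tau,$$

$$b=\min\{m-1,\lfloor\log_2(n\eta)\rfloor\},\qquad J=\min\{m,\lceil\log_2(n/\eta^2)\rceil\}.$$

Then $1\le J-b\le3\log_2(1/\eta)+2$ and $J=O(\log n)$.

### C.1 Negligible changes

Call a change of kernel *negligible* if the change in its Gram matrix has expected nuclear norm $O(n\eta)$. A spectral change of $\ell^1$ norm $O(\eta)$ is negligible.

At scale $t$, call $s_j=tw_j$ the *rate* of column $j$. The spectrum at that scale is the law of a random set that includes each $j$ independently with probability $(1-e^{-s_j})/2$. Changing the rates moves this law by at most $\sum_j|e^{-s_j}-e^{-s_j'}|$ in $\ell^1$. Two changes are therefore negligible:

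- changing at most $J$ rates that are at least $\tau$ before and after, since $J/n\le\eta$;
- changing rates whose total is $O(\eta)$ before and after.

After an arbitrarily small change, $K_0$ is a sum of radial heads, the first of which has weights $w_1\ge\dots\ge w_m>0$. We leave weights unnormalized, since the scales absorb their total. Put $T_j=\sum_{i>j}w_i$.

### C.2 Making room for the parity

**Step 1: narrow the gaps.** For $j=J-1,\dots,b+1$ in this order, do the following if $T_j<\gamma w_j$. Multiply all weights after $j$ by $F=\gamma w_j/T_j$. Keep the scales $t\le\tau/w_j$, and send each larger scale to $\max\{t/F,\tau/w_j\}$.

At each scale, the first $j$ rates are either unchanged or at least $\tau$ before and after. The remaining rates are either unchanged or have total at most $\eta$ before and after. So each operation is negligible, and the weights stay sorted. Afterwards $T_{j-1}\le2T_j/\gamma$ for $b<j<J$, whence

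$$T_b\le(2/\gamma)^{J-b}\,T_{J-1}.\tag{7}$$

**Step 2: cap the scales.** Move all scales above $t_+=J\tau/T_{J-1}$ to $t_+$. If $J=m$, all affected rates are at least $\tau$, and the change is negligible.

Otherwise, consider $t\ge t_+$. The kernel at scale $t$ between two independent rows has second moment $\prod_j\psi(tw_j)$, where $\psi(s)=(1+e^{-2s})/2$. This function is decreasing and log-convex with $\psi(0)=1$, so $\psi(s)\le\psi(\tau)^{\min(1,s/\tau)}$. Also $\sum_j\min(1,tw_j/\tau)\ge J$: use the first $J$ terms if $tw_J\ge\tau$, and the terms $j\ge J$ otherwise.

The second moment is thus at most $\psi(\tau)^J\le2\eta^2/n$. The nuclear norm is at most $\sqrt{n+1}$ times the Frobenius norm. So every such Gram matrix is within expected nuclear distance $O(n\eta)$ of the identity, and the step is negligible.

**Step 3: equalize the largest weights and admit $S$.** Let $H=\{j:w_j\ge T_b/\gamma\}$, which is contained in $[b]=\{1,\dots,b\}$. The other weights total at most $JT_b/\gamma$. Move all scales below $t_-=\eta\gamma/(JT_b)$ up to $t_-$. Give each column of $H$ weight $\tau/t_-$, and each column of $S$ weight $\eta/t_+$.

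At every scale, the rates outside $H$ change negligibly. The rates in $H$ are now at least $\tau$, and they were already so at scales $t\ge\eta/T_b$. Only the scales below $\eta/T_b$ remain to be accounted for. Let $\nu$ and $\nu'$ be their total spectra before and after this step. Let bars denote marginals on the columns outside $H$. Both spectra have mass $O(\eta)$ outside the subsets of $[b]$, and

$$\|\bar\nu-\bar\nu'\|_1=O(\eta),\qquad \nu'_A\ge2^{-|H|-1}\,\bar\nu'_{A\setminus H}.\tag{8}$$

The second bound uses $(1-1/n)^{|H|}\ge1/2$.

**Step 4: add one scale.** Add mass $\eta$ at $t_*=t_-/(2J\tau)$, which is negligible. Call the resulting sum of heads $K_1$, with spectrum $\lambda^1$. Since $K_1(u,u)\le2$, it lies in $\mathcal K$.

At $t_*$ the rates total at most 1, and each column of $S$ has rate $s=\eta t_*/t_+$. Hence $\lambda^1_A\ge(\eta/2)(s/4)^k$ for every $A\subseteq S$. By (7),

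$$1/s=2J^3\gamma^{-3}\,T_b/T_{J-1}\le(2/\gamma)^{J-b+O(1)}.$$

The assumption on $n$ gives $\log_2(2/\gamma)\le2.05\sqrt{\log_2n/(13k)}+O(\log\log n)$. Since $3\cdot2.05^2/13<0.97$,

$$\log_2(1/\lambda^1_A)\le(3+o(1))\,k\log_2^2(2/\gamma)\le0.98\log_2n\qquad(A\subseteq S).\tag{9}$$

### C.3 Log loss

Let $\Sigma_1$ be the identity plus the Gram matrix of $K_1$. Put $Q=\sum_{A\subseteq[b]}\nu_A\chi_A\chi_A^\top$, and define $Q'$ likewise from $\nu'$. We made $O(J)$ negligible changes, so

$$\Sigma_1-\Sigma_0=Q'-Q+E,\qquad \mathbb E\|E\|_*=O(n\eta J).$$

The regret $\mathcal R'$ on $n+1$ rows is at least $\mathcal R$, and

$$2\mathcal R'=\log\det(\Sigma_0^{-1}\Sigma_1)+\operatorname{tr}\big[\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\big]+g^\top\Sigma_1^{-1}g.\tag{10}$$

Both covariances dominate $I$. The matrix $Q'$ has rank at most $2^b\le n\eta$ and trace at most $n+1$. So the first term is at most $n\eta\log(n+2)+\|E\|_*$.

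The second term is at most $\operatorname{tr}(\Sigma_1^{-1}Q)+\|E\|_*$. We have $\chi_A^\top\Sigma_1^{-1}\chi_A\le\min\{n+1,1/\nu'_A\}$, so (8) gives

$$\operatorname{tr}(\Sigma_1^{-1}Q)\le\sum_{A\subseteq[b]\setminus H}\bar\nu_A\min\Big\{n+1,\frac{2^{|H|+1}}{\bar\nu'_A}\Big\}\le2^{b+1}+(n+1)\|\bar\nu-\bar\nu'\|_1=O(n\eta).$$

By (9), the third term is at most $\sum_{A\subseteq S}g_A^2/\lambda^1_A\le2a^2n^{0.98}$. Together these bounds give $\mathbb E\mathcal R'=O(na^{2.05})$.

### C.4 Squared error and capture

The leave-one-out residuals at row $t$ of the $K_1$ fit and of $f^\star$ are

$$\frac{(\Sigma_1^{-1}y)_t}{(\Sigma_1^{-1})_{tt}}\qquad\text{and}\qquad\frac{(\Sigma_0^{-1}(y-g))_t}{(\Sigma_0^{-1})_{tt}}.$$

By exchangeability, their difference has mean square $\mathbb E\Delta$. Put $M=\Sigma_1^{-1}-\Sigma_0^{-1}$. The numerators differ by $(\Sigma_1^{-1}g+M(y-g))_t$, and the second has variance at most 1. The denominators lie in $[1/3,1]$ and differ by $M_{tt}$. Summing over $t$ and using $\|M\|_F^2\le\operatorname{tr}(M\Sigma_0M)$ gives

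$$n\,\mathbb E\Delta=O\Big(\mathbb E\big[g^\top\Sigma_1^{-1}g+\operatorname{tr}(M\Sigma_0M)\big]\Big).$$

Let $W=\Sigma_0^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}$ have eigenvalues $\theta_i$. The matrix $\Sigma_0$ dominates both $I$ and $W$, so

$$\operatorname{tr}(M\Sigma_0M)=\operatorname{tr}\big[(W-I)^2\Sigma_0^{-1}\big]\le\sum_i\frac{(\theta_i-1)^2}{\max(1,\theta_i)}\le2\sum_i(\theta_i-1-\log\theta_i).$$

The last sum equals the first two terms of (10). Hence $\mathbb E\Delta=O(\mathbb E\mathcal R'/n)=O(a^{2.05})$. Finally, $f^\star_S=a$, so $a^2\,\mathbb E(\kappa-1)^2\le\mathbb E\Delta$. □
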